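# Global Optimality in a Generalized L¹ Problem: the Three Work-Minimizing Gaits of a Point-Mass Biped with Short Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the absolute work of a point mass carried by massless telescopic legs, over the gaits that repeat at every step and have prescribed speed and step length. This is a generalized $L^1$ problem with a state constraint and impulsive controls. Srinivasan and Ruina found numerically that its solutions are an inverted pendulum walk, a pendular run and an impulsive run. We prove this for all sufficiently short steps, at every speed and with no symmetry assumption, and we compute the asymptotics of the two transition speeds. For steps of any length, we give an explicit range of speeds where impulsive running is globally optimal. Among time-symmetric gaits, we obtain explicit regions of optimality for walking and for running that contain ordinary human values.

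**Keywords** Optimal control · absolute work · global optimality · sparse control · legged locomotion

**Mathematics Subject Classification** 49K30 · 49N25 · 92C10

## 1 Introduction

Costs of the form $\int|u\,\psi|\,dt$, where $u$ is the control and $\psi$ is a function of the state, measure the absolute work of an actuator. They are used in models of human movement, where they account for intervals of muscular inactivity [4]. Chittaro and Poggiolini gave sufficient conditions for the strong local optimality of extremals made of bang arcs and zero control arcs [6], and then of extremals with a singular arc [7]. Further second order conditions can be found in [1, 2]. All these results are local, and [6] requires the trajectory to cross $\{\psi=0\}$ transversally.

A well-known problem with this cost is global by nature: do walking and running require less work than every other way of moving on two legs? Alexander compared gaits within finite-dimensional families [3]. Srinivasan and Ruina [9] posed the question for arbitrary force histories, in a model consisting of a point mass and massless legs. Their numerical optimization produced a walk at low speed, a bouncing run at high speed, and a third gait in between, the pendular run. Numerical studies of related models are collected in [8].

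The closest analytical result is [10]. There, for small steps, the model is replaced by a one-dimensional "elevator" problem, and the optimality of walking and running is shown for this approximation. The approximation does not single out the pendular run. To our knowledge, no proof of global optimality is available for the model itself. The conditions of [6] do not apply to it: along a walk, $\psi$ vanishes on a whole arc, a state constraint is active, and the bang arcs are impulses.

Let $V$ be the speed, $D$ the step length and $T=D/V$, in units where gravity and the maximal leg length equal one. For gaits that repeat at every step, we prove the following.

- For $D$ small enough and every $V$, we determine all the global minimizers. Walking is optimal up to the speed $1-\frac9{16}D^2+O(D^4)$. Impulsive running is optimal from the speed $1+\frac9{320}D^2+O(D^4)$ on. In between, the unique minimizer is a pendular run.
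- For every $D$, impulsive running is globally optimal if $V^2\ge 1+T^2$.
- Among time-symmetric gaits, impulsive running is optimal if $V\ge1+T^2/16$, and walking is optimal if $V^2\le1-\frac54D^2$.

We do not use the Maximum Principle. We compare a gait with one that flies along the same parabola but moves on a rigid leg while on the ground. The comparison rests on three quantities that are constant in flight and cannot decrease when the leg pushes (Lemma 3.1). The auxiliary bounds (7) and (9) are nonlinear counterparts of the elevator analysis of [10].

Section 2 states the problem and describes the candidate gaits. Section 3 contains the comparison results. The main theorems are stated and proved in Section 4, and evaluated on human data in Section 5. Two estimates for short steps are deferred to the Appendices.

## 2 Statement of the Problem and Candidate Gaits

### 2.1 Notations

The position of the unit mass relative to the foot is $q=(x,y)=r(\sin\theta,\cos\theta)$. We set
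$$v=\dot x,\quad \xi=x/y,\quad \psi=q\cdot\dot q=r\dot r,\quad h=yv-x\dot y,\quad \omega=h/r,$$
$$U=\tfrac12\omega^2+y,\quad E=U+\tfrac12\dot r^2,\quad N=(y-\omega^2)/r,\quad n=3y-2E=rN-\dot r^2 .$$
Thus $h$ is the angular momentum, $\omega$ is the tangential speed and $E$ is the energy. The quantity $N$ is the force needed to keep the leg length constant. The positive and negative parts of a number $z$ are $z^+$ and $z^-$.

### 2.2 Statement of the Problem

**Definition 2.1** Let $D,V>0$ and $T=D/V$. A *gait* consists of an interval $I=[t_-,t_+]$ of length $T$, a finite nonnegative measure $u$ on $I$, and a continuous curve $q\colon\mathbb R\to\mathbb R^2$ such that
$$\ddot q=u\,q-(0,1),\qquad y>0\ \text{ on } I,\tag{1}$$
$$q(t_+)=q(t_-)+(D,0),\qquad \dot q(t_++0)=\dot q(t_--0),\tag{2}$$
$$r\le1\ \text{ on the convex hull of }\operatorname{supp}u .\tag{3}$$
The interval in (3) is the *stance*. The *cost* of the gait is $P=\frac12\int|\psi|\,u$.

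At an atom of $u$, the position is frozen and the velocity runs through the segment joining its one-sided limits. Integrals and pointwise statements include these intermediate states; this is the graph completion of [5]. Outside $I$, the curve $q$ is continued by free fall. Gaits with the same $(q,u)$, up to a time shift, are identified.

Since $\mathrm dE=\psi u$, the cost equals both the positive work and the negative work of one step. The problem of [9] is to minimize $P$ for given $D$ and $V$. We write
$$d=D/2,\qquad \tau=T/2,\qquad w=\sqrt{2P}.$$

From (1) we obtain
$$\begin{gathered}\dot h=x,\qquad \dot\theta=h/r^2,\qquad \dot U=N\dot r,\qquad \tfrac{\mathrm d}{\mathrm dt}(r^3N)=3r^2\dot y,\\ \mathrm d\dot r=ru-N\,\mathrm dt,\qquad \mathrm d\psi=r^2u-n\,\mathrm dt .\end{gathered}\tag{4}$$
By (2), $\int yu=T$ and $\int xu=0$. Hence $x$ vanishes at some time of the stance, which we take as $t=0$. Put $y_0=y(0)$ and $v_0=v(0)$.

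The equation $\ddot x=ux$ shows that $v_0>0$, and that $v$ is nondecreasing in $|t|$ on each side of $0$. Its value outside the stance is denoted by $v_1$, so that $v_0\le V\le v_1$. Moreover $h\ge h(0)>0$, and $\theta$ is strictly increasing. The function $J=hv-x^2/2$ satisfies $\mathrm dJ=h\,\mathrm dv$, hence
$$J=hv-\tfrac12x^2\ \ge\ v_0^2y_0>0 .\tag{5}$$

After the stance, $q$ follows a parabola with apex $(d_+,y_1)$ at time $\tau_+$. Before the stance, it follows a parabola with apex $(-d_-,y_1)$ at time $-\tau_-$. By (2), $d_++d_-=2d$ and $\tau_++\tau_-=2\tau$. The reflection $(t,x)\mapsto(-t,-x)$ preserves the cost and exchanges the two sides. A gait is *symmetric* if it is invariant under this reflection; in that case we take $I=[-\tau,\tau]$.

Let $\Pi_c$ be the free-fall parabola with horizontal speed $v_1$ and apex $(c,y_1)$, and let $\Pi=\Pi_d$. On these parabolas, $s$ denotes the vertical velocity, which is also the time to the apex. By (5), $J=y_1v_1^2-c^2/2>0$ on $\Pi_c$ for every $c$ between $d_-$ and $d_+$. So $h>0$ on $\Pi_c$, which meets each ray of angle $\theta\in[0,\pi/2)$ exactly once. Both $r$ and $\theta$ increase along the *ascending arc* $0\le x\le d$ of $\Pi$.

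Let $E_1=\frac12v_1^2+y_1$. Since $\dot y=0$ and $v\le v_1$ at the lowest point of the step,
$$|E-E_1|\le P,\qquad y\ge y_1-P\quad\text{on } I.\tag{6}$$

### 2.3 Two Lower Bounds

Let $R\le1$ be the maximum of $r$ on the stance. By (2), $\psi$ increases by $2v_1d$ over $I$. Integrating $|\psi|r^2u=|\psi|(\mathrm d\psi+n\,\mathrm dt)$ gives
$$R^2w^2\ \ge\ v_1^2d^2+\int_I n|\psi|\,\mathrm dt .\tag{7}$$

Next, let $\mu\in[-\tau,\tau]$ be the primitive of the vertical impulse $\mathrm d\mu=yu=\mathrm d\dot y+\mathrm dt$. Put $f=\dot y+v\xi$ and $\kappa=v\dot\xi=vh/y^2$. Then
$$\mathrm dv=\xi\,\mathrm d\mu,\qquad \mathrm dE=f\,\mathrm d\mu,\qquad \mathrm df=(1+\xi^2)\,\mathrm d\mu+(\kappa-1)\,\mathrm dt .\tag{8}$$
Let $\Lambda=\tau-|\mu|$, and let $v_m$ be the value of $v$ at $\mu=0$. Since $w^2\ge\int f\operatorname{sgn}\mu\,\mathrm d\mu=\int\Lambda\,\mathrm df$, we get
$$w^2-\tau^2\ \ge\ \int\Lambda\big(\xi^2\,\mathrm d\mu+(\kappa-1)\,\mathrm dt\big)\ =\ v_1^2-v_m^2-\int\Lambda\,\mathrm dt .\tag{9}$$

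### 2.4 Pendular Gaits

Fix $d$, $v_1$ and a take-off point $a=(x,y)=\rho(\sin\beta,\cos\beta)$, with $\rho\le1$, $y>0$ and $0\le x\le d$. Consider the following half step. The mass moves on a rigid leg of length $\rho$, from the vertical to $a$. It then receives a radial impulse, and flies with horizontal speed $v_1$ to an apex of abscissa $d$. The vertical, radial and tangential take-off speeds are
$$s=\frac{d-x}{v_1},\qquad w(a)=v_1\sin\beta+s\cos\beta,\qquad \omega=v_1\cos\beta-s\sin\beta,\tag{10}$$
and we require $\omega>0$. The duration of the half step is $\tau(a)=s+\mathcal T(\rho,\beta,h^2)$, where $h=\rho\omega$ and
$$\mathcal T(\rho,\beta,h^2)=\int_0^\beta\frac{\rho^2\,\mathrm d\theta}{\sqrt{h^2-2\rho^3(\cos\theta-\cos\beta)}}=\int_0^x\frac{\rho\,\mathrm dx'}{Y\sqrt{\omega^2-2(Y-y)}},\tag{11}$$
with $Y=\sqrt{\rho^2-x'^2}$. We set $\mathcal T=\infty$ if the radicand is not everywhere positive. Then $\mathcal T$ is continuous for $\beta>0$, and it is convex and decreasing in $h^2$.

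Let $\tau(a)<\infty$. The reflected half step completes this motion to a gait, provided that the leg never pulls. By (4), this means $\beta=0$ or $N(a)\ge0$. We then speak of a *pendular gait*; its cost is $\frac12w(a)^2$. Three cases have a name:

- the *walk*: $\rho=1$ and $s=0$;
- a *pendular run*: $\rho=1$, $\beta>0$ and $s>0$;
- an *impulsive run*: $\beta=0$. Here $w=\tau$, whatever the height $\rho$.

For $d<1$, $\rho=1$ and $s=0$, the duration decreases from $\infty$ to $0$ as $v_1$ grows. It equals $\tau$ for exactly one value $v_1=\bar v$, which increases strictly with $V$. The corresponding value of $w(a)$ is $\bar vd$.

Suppose that $V^2\le1-5d^2$. A pendulum of length one whose speed at the top is at most $V$ satisfies, for $x\le d$,
$$\omega^2\le V^2+1.06\,d^2\le1-3.9\,d^2<y .\tag{12}$$
The walk with top speed $V$ is therefore a gait, and its mean speed is at least $V$. Hence the walk with mean speed $V$ is a gait too, and
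$$\bar v^2\le\frac{V^2+1.06\,d^2}{1-d^2}\le V^2+3d^2<1 .\tag{13}$$

**Lemma 2.2** *Let $\beta>0$ and $\tau(a)<\infty$, and keep $d$ and $v_1$ fixed.*

1. *If $a$ moves vertically upwards, $w(a)$ and $\tau(a)$ have negative derivatives.*
2. *If $a$ moves forward along its flight parabola, $w(a)$ has derivative $-N(a)$ and $\tau(a)$ has positive derivative.*
3. *If $\rho<1$, $s>0$ and $N(a)>0$, there is a cheaper pendular gait with the same step length and duration.*
4. *If $\rho<1$, $s=0$ and $\tau(a)\le\tau$, then $v_1>\bar v$ and $w(a)>\bar vd$.*

*Proof* In the first motion, $s$ is fixed and $\beta$ decreases, while $\partial_\beta w=\omega$ and $\partial_\beta\omega=-w$. Also $Y/\rho$ increases and $Y-y$ decreases. The second integral in (11) gives 1.

In the second motion, (4) gives $\dot w=-N$ and $\dot\tau=w\,\partial_\rho\mathcal T>0$. A positive combination of the two motions keeps $\tau(a)$ fixed and decreases $w(a)$, which proves 3. For 4, raise $a$ to the unit circle and apply 1. $\square$

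**Lemma 2.3** *Let $a$ lie on the ascending arc of $\Pi$, with $\beta>0$, $\rho\le1$, $N(a)>0$ and $\tau(a)<\tau$. Then one of the following holds.*

1. *There is a pendular gait with data $(d,\tau)$ and cost less than $\frac12w(a)^2$.*
2. *The ascending arc contains a point $b$ with $r(b)=1$, $\tau(b)<\tau$ and $w(b)\le w(a)$.*

*Proof* Move $a$ forward along $\Pi$. By (4), $N$ stays positive, so $w(a)$ decreases and $\tau(a)$ increases. If $\tau(a)$ reaches $\tau$ while $r\le1$, we have 1. If $r$ reaches $1$ first, we have 2. If the apex is reached first, keep $a$ there and decrease $v_1$. Then $w(a)$ decreases, $N(a)$ increases and $\tau(a)$ increases to $\infty$, so we have 1 again. $\square$

## 3 Comparison with Pendular Gaits

### 3.1 Monotone Quantities

**Lemma 3.1** *Let $q$ cross the ray of angle $\beta\in(0,\pi/2)$ at time $t_\beta$. For $t\ge t_\beta$, consider the free-fall parabola through the current state. Let $\hat t$, $\hat\omega$ and $\hat h$ be the time, the tangential speed and the angular momentum at which this parabola crosses the ray. These three quantities are nondecreasing along the gait. Moreover, $\hat t$ is constant only if $u$ vanishes after $t_\beta$.*

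*Proof* Put $z=x\cos\beta-y\sin\beta$. Then $\ddot z=uz+\sin\beta$, so $z$ and $\dot z$ are positive after $t_\beta$. Let $\Delta=t-\hat t$, and let $\hat x$ be the abscissa of the crossing. We have
$$\hat\omega^2=\dot z^2-2z\sin\beta,\qquad \Delta=\frac{\dot z-\hat\omega}{\sin\beta},\qquad \hat x=x-v\Delta,\qquad \hat h\sin\beta=\hat x\hat\omega .$$
By (5), $\hat h>0$, so $\hat x>0$.

The quantities $\hat t,\hat\omega,\hat h$ are constant in free fall. Per unit of $u$, the velocities $\dot z$ and $v$ increase by $z$ and $x$. The corresponding rates are
$$\hat\omega'=\frac{z\dot z}{\hat\omega},\qquad \hat t'=\frac{z\Delta}{\hat\omega},\qquad (\hat x\hat\omega)'=\hat x\Big(\frac{z\dot z}{\hat\omega}-\Delta\hat\omega\Big)+v\Delta\,(z-\Delta\hat\omega).$$
They are positive after $t_\beta$, because $\dot z>\hat\omega$ and $z=\frac12\Delta(\dot z+\hat\omega)$. $\square$

For a given ray $\beta$, let $s(c)$ and $h(c)$ be the values of $s$ and $h$ where $\Pi_c$ crosses it.

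**Lemma 3.2** *If $r\ge\rho$ for $0\le\theta\le\beta$, then*
$$\tau_+\ \ge\ s(d_+)+\mathcal T\big(\rho,\beta,h(d_+)^2\big).$$
*Equality holds only if $r\equiv\rho$ on this range and $u$ vanishes after $t_\beta$. If instead $r\le\rho$ on this range and $u$ vanishes after $t_\beta$, the reverse inequality holds.*

*Proof* By (4), $t_\beta=\int_0^\beta r^2\,\mathrm d\theta/h$ and $\mathrm d(h^2)/\mathrm d\theta=2r^3\sin\theta$. By Lemma 3.1, $t_\beta\le\tau_+-s(d_+)$, and $h\le h(d_+)$ at $t_\beta$. Both are equalities if $u$ vanishes after $t_\beta$. Now compare with (11). $\square$

### 3.2 Slow Symmetric Gaits

Let $p$ be a point of the ascending arc of $\Pi$. There, $s=w(p)\cos\theta-\omega\sin\theta$ and $\omega\le v_1\cos\theta$. Hence $\xi\omega^2+v_1s\le v_1w(p)$, and
$$d=\xi y+v_1s\ \le\ v_1w(p)+\xi\,(y-\omega^2).\tag{14}$$
In particular, $v_1w(p)<d$ implies $\theta(p)>0$ and $N(p)>0$.

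**Proposition 3.3** *Let $V^2\le1-5d^2$. A symmetric gait with $w\le d$ has $v_1<1$. It is either pendular, or costlier than a pendular gait with the same $D$ and $V$.*

*Proof* Let $\rho\le1$ be the minimum of $r$ on $[0,\tau]$. It is attained at a state with $\dot r=0$, which we mark by an asterisk. By (6), $U_*\ge E_1-P$.

*Step 1.* Let $p$ be the first point of the ascending arc of $\Pi$ with $\theta\ge\theta_*$ and $r\ge\rho$. It exists, because the apex is $q(\tau)$. We claim that $U(p)\ge U_*$.

If $\theta(p)=\theta_*$, then $y(p)\ge y_*$. Also $\omega(p)\ge\omega_*$, by Lemma 3.1, or by $v_1\ge v_0$ when $\theta_*=0$. If $\theta(p)>\theta_*$, then $r(p)=\rho$. The function $\frac12h^2+\rho^3\cos\theta$ is nondecreasing on $[0,\tau]$, by (4), and the claim follows from the monotonicity of $\hat h$.

Since $\frac12w(p)^2=E_1-U(p)$, we obtain $w(p)\le w$.

*Step 2: $v_1<1$.* Suppose that $v_1\ge1$, and let $\sin\alpha=d$. From $v_1\sin\theta(p)\le w(p)\le d$ we get $\theta_*\le\theta(p)\le\alpha$ and $y_1\ge\rho\cos\alpha$. With $S=\sin^2\theta_*$, it follows that
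$$\omega_*^2\ge v_1^2-w^2-2(y_*-y_1)\ge1-d^2-\frac{d^2-S}{\cos\alpha}.$$

Consider the motion from mid-stance to the starred state. Along it, $k=v\xi$ increases from $0$ to $k_*=\omega_*\sin\theta_*=-\dot y_*$. If $\dot y$ takes a value $-k_*-b$ with $b>0$, then by (8) its return to $-k_*$ requires a negative work of at least $b^2/2$. Hence $\dot y\ge-k_*-w$. We also have $y\ge y_*$. Integrating by parts,
$$\tfrac12(v_*^2-v_0^2)=\int k\,\mathrm d\dot y+\int\frac{x\,\mathrm dx}{y}\ \le\ wk_*+\frac{x_*^2}{2y_*}.$$
Since $v_*=\omega_*\cos\theta_*$ and $2wk_*\le d^2+\omega_*^2S$,
$$v_0^2\ge\omega_*^2(1-2S)-d^2-\frac S{\cos\alpha}\ge(1-d^2)(1-2d^2)-d^2-\frac{d^2}{\cos\alpha}>1-5d^2 .$$
This contradicts $v_0\le V$.

*Step 3: the ascending arc contains a point $a$ with $r(a)=\rho$ and $w(a)\le w$.* If $r(p)=\rho$, take $a=p$. Suppose that $r(p)>\rho$, so that $\theta(p)=\theta_*$. This angle is positive, by (14).

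At $p$, the inequality $J>0$ reads $x\sin\theta_*<2v_1\omega$, and $\omega\sin\theta_*=w(p)\cos\theta_*-s$. Therefore
$$d=x+v_1s<\frac{2v_1w(p)\cos\theta_*}{\sin^2\theta_*}.$$
Thus $\sin^2\theta_*<2\cos\theta_*$. This gives $\xi_*^2<5$, and so $\xi_*w<1$.

If we had $\omega_*^2>y_*$, then at $p$
$$y-\omega^2\le y-y_*\le U(p)-U_*\le w\,\big(w-w(p)\big),$$
and (14) would give $d<w$. Hence $\omega_*^2\le y_*$.

At $x=0$, the height of $\Pi$ is $y_1-d^2/(2v_1^2)<y_1-P\le\rho$. So $\Pi$ meets the circle $r=\rho$ at a point $a$ of angle $\beta\in(0,\theta_*)$. Put $\gamma=\theta_*-\beta$. Lemma 3.1, applied from the starred state on, gives $\omega(a)^2\ge\omega_*^2\cos^2\gamma-2\rho\sin\gamma\sin\beta$. Consequently,
$$U(a)-U_*\ge\rho\cos\beta\,(1-\cos\gamma)-\tfrac12\omega_*^2\sin^2\gamma\ge0,$$
and $w(a)\le w$.

*Step 4.* By (14), $a$ has a positive angle and $N(a)>0$. By Lemma 3.2, $\tau(a)\le\tau$, with equality only if the gait is the pendular gait of $a$. Otherwise we apply Lemma 2.3. Its second alternative cannot occur: the stance ends no later than $b$, so Lemma 3.2 gives $\tau\le\tau(b)$. $\square$

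### 3.3 Gaits without Symmetry

A general gait will also be compared with a pendular gait taking off from $\Pi$. This requires three assumptions, which we shall verify for short steps.

**Assumption 1** The point $q(0)$ lies strictly above $\Pi$.

Let $a$ be the last point of the ascending arc of $\Pi$ such that the gait satisfies $r\ge r(a)$ for $|\theta|\le\theta(a)$. Put $\beta=\theta(a)>0$ and $\rho=r(a)\le1$.

On the ray $\beta$ we have $c=\xi y+v_1s$ and $h=yg$, where $y=y_1-s^2/2$ and $g=v_1-\xi s>0$. Hence
$$\frac{\mathrm ds}{\mathrm dc}=\frac1g,\qquad \frac{\mathrm d(h^2)}{\mathrm dc}=-2y\,(c-\xi s^2),\qquad \frac{\mathrm d^2(h^2)}{\mathrm dc^2}=-2\Big(y-s^2-\frac{3\xi sy}{g}\Big).\tag{15}$$
In particular, $s(c)$ is strictly convex.

**Assumption 2** The function $h(c)^2$ is concave between $d_-$ and $d_+$.

**Assumption 3** There is a time interval containing the stance and the range $|\theta|\le\beta$, on which $N\ge0$ and $r^2\le\frac43\rho^2$. Moreover, $\dot r\le0$ at its beginning and $\dot r\ge0$ at its end.

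**Proposition 3.4** *Under Assumptions 1–3, $\tau(a)\le\tau$, with equality only if the gait is the pendular gait of $a$. Furthermore, either $a$ is the apex of $\Pi$ and $v_1>\bar v$, or*
$$w^2\ \ge\ w(a)^2+\tfrac14\big|h(d_+)^2-h(d_-)^2\big| .\tag{16}$$

*Proof* Apply Lemma 3.2 to both sides and take the mean. Since $s(c)$ is convex, $h(c)^2$ is concave, and $\mathcal T$ is convex and decreasing in $h^2$, we get $\tau\ge\tau(a)$. Equality forces $d_+=d_-$, and equality in Lemma 3.2 on both sides.

If $r>\rho$ for all $|\theta|\le\beta$, then $a$ is the apex and $\rho<1$. Lemma 2.2 then gives $v_1>\bar v$.

Otherwise $r$ takes the value $\rho$ in this range. Let $h_1$ and $h_2$ be the angular momenta of the gait at $\theta=\beta$ and $\theta=-\beta$. After a reflection, we may assume that $h_1\le h_2$. Let $r_1=r(t_\beta)$. Computing the positive work on the interval of Assumption 3, by means of (4), we get
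$$P=\tfrac12\dot r_{\rm end}^2+\int N\dot r^+\,\mathrm dt .$$
Since $N\ge0$, the first term and the part of the integral after $t_\beta$ add up to at least $E_1-U(t_\beta)$. For $|\theta|\le\beta$ we have $N\ge(\cos\beta-h_2^2/r^3)^+$. Therefore
$$P\ge E_1-\frac{h_1^2}{2r_1^2}-r_1\cos\beta+\int_\rho^{r_1}\Big(\cos\beta-\frac{h_2^2}{r^3}\Big)\mathrm dr\ \ge\ E_1-\rho\cos\beta-\frac{3h_1^2+h_2^2}{8\rho^2}.$$
By Lemma 3.1, $h_1\le\min h(d_\pm)$ and $h_2\le\max h(d_\pm)$. With Assumption 2, this yields
$$3h_1^2+h_2^2\le4h(d)^2-\big|h(d_+)^2-h(d_-)^2\big|.$$
Since $\frac12w(a)^2=E_1-\rho\cos\beta-h(d)^2/(2\rho^2)$, (16) follows. $\square$

The last comparison is with impulsive running.

**Proposition 3.5** *A gait with $w\le\tau$ satisfies, on $I$,*
$$|\dot y|\le\tau,\qquad \max y-\min y\le\tfrac12\tau^2,\qquad v_1^2-v_0^2\le2\tau^2 .$$
*If it is not an impulsive run, then $y_0>V^2-4\tau^2$.*

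*Proof* The periodic extension of $y|_I$ satisfies $\ddot y\ge-1$. This gives the first two bounds, and also $y+\frac12\dot y^2\le\max y$. Since $y_1\ge\min y$, the third bound follows from (6) at $t=0$.

By (5) and the Cauchy–Schwarz inequality,
$$\kappa=\frac{J+x^2/2}{y^2}\ge\frac{v_0^2\,(y_0+t^2/2)}{(y_0+\tau|t|)^2}\ge\frac{v_0^2}{y_0+2\tau^2}.$$
If $y_0\le V^2-4\tau^2$, then $\kappa\ge1$. By (9), $u$ is then concentrated at $t=0$, and the gait is an impulsive run. $\square$

## 4 Main Results

**Theorem 4.1** *There are $D_0>0$ and two functions on $(0,D_0)$,*
$$V_1(D)=1-\tfrac9{16}D^2+O(D^4),\qquad V_2(D)=1+\tfrac9{320}D^2+O(D^4),$$
*with the following property. For $0<D<D_0$ and every $V>0$, the cost attains its minimum over all gaits, and the minimizers are exactly:*

1. *the walk, if $V\le V_1$;*
2. *one pendular run, if $V_1<V<V_2$;*
3. *one pendular run and the impulsive runs, if $V=V_2$;*
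4. *the impulsive runs, if $V>V_2$.*

*In cases 2 and 3, write $V=1+\varepsilon D^2/4$. As $D\to0$, the fraction of the step that the pendular run covers on the ground is $\frac15+\frac1{15}\sqrt{9-60\varepsilon}+o(1)$.*

This fraction decreases from $1$ to about $3/10$, and then jumps to $0$. The proof of Theorem 4.1 uses the next result, which needs no smallness assumption.

**Theorem 4.2** *Let $D,V>0$ and $T=D/V$.*

1. *If $V^2\ge1+T^2$, the minimizers among all gaits are the impulsive runs.*
2. *If $V\ge1+T^2/16$, the minimizers among symmetric gaits are the impulsive runs.*
3. *If $V^2\le1-\frac54D^2$, the walk is the unique minimizer among symmetric gaits.*

*Proof (of Theorem 4.2)* Part 1 follows from Proposition 3.5, since $y_0\le1$.

*Part 2.* Let $V\ge1$, and consider a symmetric gait with $w\le\tau$ that is not an impulsive run. Put
$$\Delta=v_1-v_0=\int_0^\tau\xi\,\mathrm d\mu>0,\qquad A=\int_0^\tau t\,\mathrm d\mu,\qquad m=\tfrac12(v_0+v_1).$$
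By (9), $m\Delta\le A$. For $t>0$ in the stance we have $\xi>x\ge v_0t$, so $v_0A<\Delta$. Thus $mv_0<1$, and $v_0<1$.

Both $t$ and $\xi$ are nondecreasing in $\mu$. Chebyshev's integral inequality gives
$$v_1\tau-d=\int_0^\tau t\xi\,\mathrm d\mu\ge\frac{A\Delta}{\tau},\qquad\text{so that}\qquad V\le v_0+\Delta-\frac{m\Delta^2}{\tau^2}.$$
If $m\ge1$, then $V<1+\tau^2/4$. If $m<1$, then $m>V/2\ge1/2$, and $V\le m+\tau^2/(16m)<1+\tau^2/8$. In both cases $V<1+T^2/16$.

*Part 3.* By (13) and Proposition 3.3, it suffices to consider the pendular gaits with data $(d,\tau)$ and $w\le\bar vd$. They have $v_1<1$. Hence $N(a)>0$ by (14), and $x=d-v_1s\ge(1-\bar v)d$. Also, the bound $\mathcal T\le\tau$ keeps the radicand in (11) away from zero. So these gaits form a compact family, which contains a minimizer.

Suppose that a minimizer has $s>0$. By Lemma 2.2, $\rho=1$. We use $(\beta,\omega,w)$ as parameters, with $x=\sin\beta$, $y=\cos\beta$ and
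$$v_1=\omega y+wx,\qquad s=wy-\omega x,\qquad d=x+v_1s,\qquad \tau=s+\mathcal T .$$
Put $Q=\int_0^\beta(\omega^2-2\cos\theta+2y)^{-3/2}\,\mathrm d\theta\ge x/\omega^3$, and $\partial=\omega\partial_\beta+x\partial_\omega$. Differentiation gives
$$\partial\tau=y^2-\omega v_1,\qquad \partial d-v_1\partial\tau=\omega s^2-v_1x^2,$$
$$\partial_\omega\tau=-x-\omega Q,\qquad \partial_\omega d-v_1\partial_\omega\tau=ys+v_1\omega Q .$$
The Jacobian of $(d,\tau)$ with respect to $(\beta,\omega)$ must vanish, or else $w$ could be decreased. Thus
$$(y^2-\omega v_1)(ys+v_1\omega Q)=(x+\omega Q)(v_1x^2-\omega s^2).$$
This implies $y^2-\omega v_1\le x^2(1+\omega^2)$. Using (12) and $w\le d$, we obtain
$$1-2d^2\le1-2x^2\le\omega^2(y+x^2)+\omega wx\le1-2.4\,d^2,$$
a contradiction. So every minimizer has $s=0$, and then $\rho=1$ by Lemma 2.2. $\square$

For Theorem 4.1 we need three more lemmas. The first is proved in Appendix A.

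**Lemma 4.3** *There is a constant $K\ge8$ such that the following holds for small $d$. If $V\le1-Kd^2$, every gait with $w\le\bar vd$ satisfies $v_1\le\bar v$ and Assumptions 1–3.*

Fix this $K$. Near the unit speed, write $V=1+\varepsilon d^2$ with $|\varepsilon|\le K+1$, and set
$$F_\varepsilon(\lambda)=\lambda\,(4\varepsilon-3\lambda+5\lambda^2),\qquad 0\le\lambda\le1 .$$
The following fact is elementary. If $\lambda$ minimizes $F_\varepsilon$ and $4\varepsilon-3\lambda+5\lambda^2\le0$, then
$$\varepsilon\le\tfrac9{80},\qquad \lambda=\lambda_\varepsilon:=\min\Big\{1,\tfrac15+\tfrac1{15}\sqrt{9-60\varepsilon}\Big\}\ge\tfrac3{10},\qquad F_\varepsilon'(\lambda)\le0 .\tag{17}$$

**Lemma 4.4** *Let $d$ be small and $\lambda\in[0,1]$, and let $a$ be the point of the unit circle with abscissa $\lambda d$. Exactly one $v_1$ gives $\tau(a)=\tau$. For this value,*
$$w(a)=\tau+\tfrac12d^3\lambda\,G(\lambda,\varepsilon,d^2),\qquad N(a)=d^2\big(\lambda(4\lambda-1)-\tfrac12F_\varepsilon'(\lambda)\big)+O(d^4),\tag{18}$$
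*where $G$ is smooth and $G(\lambda,\varepsilon,0)=4\varepsilon-3\lambda+5\lambda^2$.*

*Proof* The duration decreases strictly with $v_1$, which gives uniqueness. Put $v_1=1+\nu d^2$. The second integrand in (11) is smooth in $(\lambda,\nu,d^2,x'/x)$, and it equals $1-d^2(\nu-\lambda)+O(d^4)$. Hence $\tau(a)/d=1-d^2(\nu-\lambda^2)+O(d^4)$.

The implicit function theorem gives a smooth solution $\nu=\varepsilon+\lambda^2+O(d^2)$. It remains to substitute it into $w(a)-\tau=v_1x-s(1-y)-\mathcal T$ and $N(a)=y-\omega^2$. $\square$

Let $w_{\min}$ be the minimum of $w(a)$ in (18) over $\lambda\in[0,1]$. The values $\lambda=0$ and $\lambda=1$ show that $w_{\min}\le\tau$ and $w_{\min}\le\bar vd$. The last lemma is proved in Appendix B.

**Lemma 4.5** *Consider a sequence of gaits with $d\to0$, $\varepsilon\to\varepsilon_0$ and $w\le w_{\min}$, none of which is an impulsive run. Then $\varepsilon_0\le9/80$. With $\lambda_0=\lambda_{\varepsilon_0}$ and $X=\xi/\tau$, the following hold.*

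1. *The stance runs from $X=-\lambda_0+o(1)$ to $X=\lambda_0+o(1)$, and on it $r=1+o(d^2)$.*
2. *For $|X|\le1+o(1)$, we have $N\ge d^2\big(\lambda_0(4\lambda_0-1)+o(1)\big)$ and $|\dot r|\le d+O(d^3)$.*
3. *We have $v_1=1+O(d^2)$, $y_1=1+O(d^2)$ and $d_\pm=d+O(d^3)$.*

*Proof (of Theorem 4.1)* If $V\ge1+Kd^2$, the first part of Theorem 4.2 applies.

Let $V\le1-Kd^2$, and consider a gait with $w\le\bar vd$. Lemma 4.3 and Proposition 3.4 give a point $a$ with $w(a)\le w$ and $\tau(a)\le\tau$. By (14), $N(a)>0$. So $a$ defines a pendular gait, whose speed $V'$ satisfies $V\le V'\le v_1\le\bar v$. By (13), $V'^2\le1-5d^2$. Theorem 4.2 then gives
$$\bar v(V)\,d\ \ge\ w(a)\ \ge\ \bar v(V')\,d\ \ge\ \bar v(V)\,d .$$
Hence $V'=V$, and $a$ defines the walk. By the equality case of Proposition 3.4, the given gait is the walk.

From now on, $|\varepsilon|\le K$.

*Step 1: the minimizers in (18).* Since $\partial_\varepsilon G=4+O(d^2)$, the number $\min_\lambda G$ changes sign at a single point $\varepsilon_2=\frac9{80}+O(d^2)$. The value $\lambda=0$ is a minimizer exactly when $\varepsilon\ge\varepsilon_2$. A positive minimizer exists exactly when $\varepsilon\le\varepsilon_2$.

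By (17) and compactness, a positive minimizer equals $\lambda_\varepsilon+o(1)$. It is unique, because $\lambda G$ is strictly convex on $[\frac14,1]$. It defines a gait, because $N(a)\ge(0.06+o(1))d^2$. It equals $1$ exactly when $\partial_\lambda(\lambda G)\le0$ at $\lambda=1$, that is, when $\varepsilon\le\varepsilon_1$, where $\varepsilon_1=-\frac94+O(d^2)$.

Put $V_i=1+\varepsilon_id^2$. It remains to show that, for small $d$, a gait with $w\le w_{\min}$ is an impulsive run or a pendular gait with $\rho=1$. We may argue along a sequence as in Lemma 4.5.

*Step 2: pendular gaits.* Consider the pendular gaits with data $(d,\tau)$, $\beta>0$ and $w\le w_{\min}$. By Lemma 4.5, for small $d$ they all have $x\ge d/4$ and $N(a)>0$. So they form a compact family. By Lemma 2.2, any minimizer in this family has $\rho=1$, and therefore $w=w_{\min}$. Consequently all members are minimizers, and all have $\rho=1$.

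*Step 3: the assumptions.* Take a general gait as in Lemma 4.5, and put $e=d_+-d$. On the parabolas $\Pi_c$ we have $\dot r=d+O(d^3)$ for $x=O(d)$. Hence, along the ascending arc of $\Pi$,
$$r=1+d^2\big(X-\lambda_0+o(1)\big).$$
So Assumption 1 holds, and the point $a$ of Section 3.3 has $X=\lambda_0+o(1)$.

Since $rN=3y-2E_1+\dot r^2$ in flight, $N(a)$ differs by $o(d^2)$ from the value of $N$ at take-off. Thus $N(a)>0$. Assumption 3 follows from Lemma 4.5. Formula (15) gives Assumption 2, and also $|h(d_+)^2-h(d_-)^2|=(4+o(1))\,d|e|$.

Suppose that $a$ is the apex along a subsequence. Then $\lambda_0=1$ and $|X|\le1+o(1)$ on $I$. Hence $n=rN-\dot r^2>0$ on $I$, and (7) gives $v_1d\le w\le\bar vd$. So in every case Proposition 3.4 yields (16), and
$$w\ge w(a)+\tfrac13|e|,\qquad \tau(a)\le\tau .\tag{19}$$

*Step 4: conclusion.* If $\tau(a)=\tau$, the gait is pendular and Step 2 applies. Suppose that $\tau(a)<\tau$. Step 2 excludes the first alternative of Lemma 2.3, so we obtain the point $b$ of the second.

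Let $\Theta(c)$ be the value of $s+\mathcal T$ where $\Pi_c$ crosses the unit circle near $b$. Then $\Theta(d)=\tau(b)$, and Lemma 3.2 gives $\tau_\pm\le\Theta(d_\pm)$.

At this crossing, $\mathrm dx/\mathrm dc=ys/\psi$ and $\mathrm ds/\mathrm dc$ are $O(1)$, while $\mathrm dy/\mathrm dc$ and $\mathrm d\omega/\mathrm dc$ are $O(d)$. By (11), $v_1\Theta(c)-c$ is an integral over $[0,x]$. Its integrand is $O(d^2)$, with $c$-derivative $O(d)$. So $v_1\Theta'(c)=1+O(d^2)$, and
$$0<\tau-\tau(b)\le Cd^2|e| .$$
In particular $e\ne0$. For fixed $\lambda$ and $d$, the first expression in (18) has bounded derivative with respect to $\tau$. With (19), we get
$$w_{\min}\le w(b)+O(d^2|e|)\le w(a)+O(d^2|e|)<w .$$
This contradiction completes the proof. $\square$

**Remark 4.6** By Theorem 4.1, the constants $\frac1{16}$ and $\frac54$ of Theorem 4.2 cannot be lowered below $\frac9{320}$ and $\frac98$, respectively.

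## 5 An Example

Take a leg length of $0.95$ m. The unit of speed is then $3.05$ m/s, and the unit of time is $0.311$ s.

- At $1.3$ m/s with steps of $0.70$ m, we have $V\approx0.43$ and $D\approx0.74$. Then $V^2+\frac54D^2\approx0.86$, so the walk is the unique minimizer among symmetric gaits.
- At $4$ m/s with steps lasting $0.35$ s, we have $V\approx1.31$ and $1+T^2/16\approx1.08$. Impulsive running is optimal among symmetric gaits.
- At $5$ m/s with steps lasting $0.32$ s, we have $V^2\approx2.68$ and $1+T^2\approx2.06$. Impulsive running is optimal among all gaits.

## 6 Conclusions

For short steps, the three gaits computed in [9] are the global minimizers of the absolute work, and there are no others. Their symmetry and their sparsity are conclusions, not hypotheses: all the work is done at no more than two instants of each stance.

The classification is not complete for longer steps. We have not computed $D_0$. Beyond it, our proof of the optimality of walking assumes symmetry, and the speeds between the regions of Theorem 4.2 are not covered. Gaits whose steps differ from one another, or that load both legs at once, lie outside the model.

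## Appendices

## A Proof of Lemma 4.3

In this Appendix, the constants do not depend on $K$ or $V$. By (6), $y_1\le1+d^2/2$. We also know that $v_1^2>d^2/(2y_1)$, $v_1\ge V$, and $|x|\le2d$ on $I$. With (13), for small $d$,
$$v_1\ge d/2,\qquad w^2\le3.2\,v_1^2d^2 .\tag{20}$$

*Step 1.* We claim that, on $I$,
$$\begin{gathered}\dot y=O(d),\qquad y=y_1+O(d^2),\qquad y_1\ge\tfrac13,\\ y_1-v_1^2\ge(K-C)d^2,\qquad \int_I|\psi|\,\mathrm dt=O(v_1^2d^2).\end{gathered}\tag{21}$$

Let first $V\ge\frac12$, so that $w<\tau\le2d$. Proposition 3.5 gives the first two estimates and the last one. It also gives $v^2=V^2+O(d^2)$ and $n\ge-Cd^2$. Then (7) and (13) imply $R^2\ge1-Cd^2$. Hence $y_1=1+O(d^2)$, and (21) follows.

Let now $V<\frac12$. Put $\varphi=\mu-\int(1-\kappa)^+\,\mathrm dt$. On any subinterval of $I$, let $\bar\varphi$ be the running maximum of $\varphi$. Then $\mathrm d\bar\varphi\le\mathrm d\mu$, and $\mathrm d\bar\varphi$ is supported where $\varphi=\bar\varphi$. By (8), $f-\varphi$ is nondecreasing, so $f$ has slope at least one as a function of $\bar\varphi$. Since $\int|f|\,\mathrm d\bar\varphi\le w^2$, the function $\varphi$ increases by at most $2w$ on the subinterval.

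The same bound holds for the increase of $\dot y$. By periodicity,
$$|\dot y|\le4w,\qquad \int_I\min\{1,\kappa\}\,\mathrm dt\le2w .$$

Put $L=\frac23E_1$. Since $E_1^2\ge2y_1v_1^2>d^2$, we have $w^2=O(dL)$. Consider a state with $y\le1.1L$. By (6), $v^2\ge0.7L$ there. If $|\xi|\ge\sqrt2$, then $\kappa\ge1$ by (5). If not, $\kappa=v(v-\xi\dot y)/y\ge\frac12$.

The time spent in $\{y\le1.1L\}$ is therefore at most $4w<T$. Since $|\dot y|\le4w$, it follows that $y\ge1.05L$ on $I$. Hence $n\ge L/10$.

Now (7) and (20) give $R\ge\frac12$. Since $y\le E\le1.6L$, we get $L\ge\frac14$. Using (7) again, we find $v_1\le1$ and $\int_I|\psi|\,\mathrm dt\le40w^2$. Thus $y=R+O(d^2)$, and (21) follows.

Fix $K$ so large that $n=y_1-v_1^2+O(d^2)$ is positive on $I$, and on the extensions considered in Step 2. By (7), $v_1\le\bar v$. Since $v_1w<d$, Assumption 1 follows from (6).

*Step 2.* Let $t_++\eta$ be the first time $t\ge t_+$ at which $x\ge d$. At that time $\theta$ is at least the angle of the apex of $\Pi$. The identity
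$$r(t_-)^2-r(t_+)^2=4d\,\big(d-x(t_+)\big)$$
and (21) give
$$x(t_+)-d=O(v_1^2d),\qquad \eta=O(v_1d),\qquad \int_I\psi^-\,\mathrm dt\ge2v_1d\,\eta .$$
So the estimates on $y$ and $\dot y$ in (21) persist up to $t_++\eta$.

Let $\psi_1=\psi(t_++0)$. By (4), the negative work satisfies
$$P\ge\int_I\psi^-(\mathrm d\psi+n\,\mathrm dt)\ge2v_1d\,\big(v_1d-\psi_1+\eta\min n\big).$$
In flight $\dot\psi=-n$. With (20), we obtain
$$\psi(t_++\eta+0)\ge v_1d-\frac{P}{2v_1d}-O(d^2\eta)>0 .$$
The same argument applies before $t_-$. On the extended interval, $rN\ge n>0$ and $r=y_1+O(d^2)$. Also $\rho=y_1+O(d^2)$, because either $a$ is the apex or $\rho$ is a value of $r$ on this interval. This proves Assumption 3.

*Step 3.* The estimate on $\rho$ gives $s(d)=O(d)$, and $\xi=O(d)$ on the ray $\beta$. Moreover,
$$d_+-d=x(t_+)-d+v_1\dot y(t_++0)=O(v_1d).$$
By (15), $\mathrm d(g^2)/\mathrm dc=-2\xi$. Since $v_1\ge d/2$, we find $g=v_1(1+O(d))$ and $s=O(d)$ for $c$ between $d_-$ and $d_+$. The last expression in (15) is then negative, which is Assumption 2. $\square$

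## B Proof of Lemma 4.5

By Proposition 3.5, the quantities $y$, $v$, $h$ and $\dot\xi$ are $1+O(d^2)$, while $x$ and $\dot y$ are $O(d)$. This holds for all $t=O(d)$. From (8) and $\int f\,\mathrm d\mu=0$ we get $f=\mu+O(d^3)$. Hence $\dot r=\mu+O(d^3)$ and $x+v\dot y=\mu+O(d^3)$. This proves part 3 and the bound on $\dot r$.

Put $m=\mu/\tau$ and fix a state with $m=0$. At this state, define $\lambda$, $\gamma$, $\delta$ and $X_0$ by
$$v_1-v_m=\lambda\tau^2,\qquad v_m=1+\gamma\tau^2,\qquad r=1-\delta\tau^2,\qquad X=X_0 .$$
All four numbers are bounded, and $\delta\ge0$.

The functions $X_\pm(m)=\pm X(\pm m)$ are nondecreasing on $(0,1)$. By (8), both have mean $\lambda$. Since $X_\pm\ge\pm X_0$, we get $|X_0|\le\lambda$. We have $\lambda>0$, because the gait is not an impulsive run. We also have $\lambda\le1+O(d^2)$, because the stance lasts at most $2\tau$. Let $\Sigma$ be the sum of the variances of $X_+$ and $X_-$.

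Let $\varrho=\int m\,\mathrm dX$, integrated from the fixed state. Integrating $\dot r$ and $\dot h=x$, we find
$$r=1+\tau^2(\varrho-\delta)+O(d^4),\qquad h=1+\tau^2\big(\gamma-\delta+\tfrac12X^2\big)+O(d^4).$$
Since $\dot\xi=h(1+\xi^2)/r^2$ and $N=\cos\theta-h^2/r^3$,
$$\begin{aligned}\dot\xi&=1+\tau^2\big(\gamma+\delta+\tfrac32X^2-2\varrho\big)+O(d^4),\\ N&=\tau^2\big(-2\gamma-\delta-\tfrac32X^2+3\varrho\big)+O(d^4).\end{aligned}\tag{22}$$
The identity $v_1T-D=\int t\xi\,\mathrm d\mu$ gives
$$\gamma=\varepsilon-\lambda+\lambda^2+\tfrac12\Sigma+O(d^2).\tag{23}$$

Integration by parts yields
$$\int(1-|m|)\,\mathrm dX=2\lambda,\qquad \int(1-|m|)\,\varrho\,\mathrm dX=\tfrac12\Sigma,$$
$$\int(1-|m|)\,3X^2\,\mathrm dX=\int_0^1(X_+^3+X_-^3)\,\mathrm dm\ \ge\ 2\lambda^3 .$$
The last inequality holds because $X_\pm\ge-\lambda$, so that $(X_\pm-\lambda)^2(X_\pm+2\lambda)\ge0$.

Substitute $\mathrm dt=\mathrm d\xi/\dot\xi$ in the last member of (9), and use (22) and (23). We obtain
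$$\frac{w^2-\tau^2}{\tau^4}\ \ge\ F_\varepsilon(\lambda)+2\lambda\Sigma+(2\lambda\delta-\Sigma)-O(\lambda d^2).\tag{24}$$

At the two ends of the stance, $\varrho=\sup X_\pm-\lambda$. By (3),
$$0\le\sup X_\pm-\lambda\le\delta+O(d^2).\tag{25}$$
Averaging the inequality $(\sup X_\pm-X_\pm)(X_\pm\mp X_0)\ge0$ bounds the variance of $X_\pm$ by $(\delta+O(d^2))(\lambda\mp X_0)$. Hence $\Sigma\le2\lambda\delta+O(\lambda d^2)$.

Since $w\le w_{\min}$, the left side of (24) is nonpositive, and it is at most $\min F_\varepsilon+O(d^2)$. The first fact, after division by $\lambda$, gives $4\varepsilon-3\lambda+5\lambda^2\le O(d^2)$. The second shows that every limit point of $\lambda$ minimizes $F_{\varepsilon_0}$. By (17), $\varepsilon_0\le9/80$ and $\lambda\to\lambda_0$.

Then (24) forces $\Sigma\to0$ and $\delta\to0$, and (25) gives part 1. Finally, $\varrho=(|X|-\lambda_0)^++o(1)$. For $|X|\le1+o(1)$, (22) and (23) give
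$$\frac N{\tau^2}\ge-2\varepsilon_0+2\lambda_0-\tfrac72\lambda_0^2+o(1)=\lambda_0(4\lambda_0-1)-\tfrac12F'_{\varepsilon_0}(\lambda_0)+o(1).$$
By (17), this proves part 2. $\square$
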